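# A SQUARE-ROOT LAW FOR DISTRIBUTED LEAST-SQUARES WITH SHORT MESSAGES OVER FAST-FLOODING REACTIVE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how long a network of $N$ nodes needs in order to match a fusion center in estimating a parameter of fixed dimension. The links are two-way and may change at every instant in reaction to the past. Messages have polylogarithmic length, and one message can be flooded in a known polylogarithmic time. We give a randomized diffusion algorithm, using three exchanges of link-specific messages per instant, that computes the sums defining the global least-squares solution in $\sqrt N\,\mathrm{polylog}\,N$ instants. The sums are exact with high probability for fixed-point data of polylogarithmic length. We also prove that no scheme is faster by more than logarithmic factors: in a Gaussian linear model, a topology with flooding time $O(\log N)$ prevents every node from approaching the centralized mean-square deviation any sooner. For topologies that do not react to the nodes, we prove a weaker lower bound of order $N^{1/4}$, up to logarithmic factors.

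## 1. INTRODUCTION

We consider $N$ nodes that estimate a common parameter from noisy linear measurements. A fusion center reduces the mean-square deviation (MSD) of a single node by a factor of $N$. When they introduced diffusion RLS, Cattivelli, Lopes and Sayed [1] asked three things of a distributed substitute:

- accuracy close to that of the global solution;
- little communication and processing;
- the ability to work while the network changes.

Their analysis treats a fixed graph. We ask how soon the first goal can be met with short messages on a changing graph. One obvious limit is the *flooding time* $\tau$, the time that a single message needs to reach everybody. With unlimited messages, a delay of $\tau$ suffices. On a fixed undirected graph, a spanning tree gives a delay of order $\tau$ with short messages.

Known methods are much slower on changing graphs. Space-time diffusion [2] reduces the problem to averaging, for which the standard guarantee is of order $N^2$ connectivity windows [3]. Disseminating all the data [4, 5] delivers $N$ items to each node. Duplicate-insensitive sketches [6] need about $\epsilon^{-2}$ scalars for accuracy $\epsilon$, and the accuracy required here is $N^{-1/2}$. Sublinear algorithms are known when a spanning subgraph of small diameter persists for several rounds [7, 8]. They use a broadcast model that is not directly comparable with ours, in which no single graph need be connected. Polynomial lower bounds are known for rules that store one number [9], for one-way links [10], and when the flooding time is unknown [11]. They leave open the possibility that two-way links and a known $\tau$ allow a delay of $\tau\,\mathrm{polylog}\,N$.

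We show that the exponent of $N$ is $1/2$ for *reactive* topologies, which may depend on the past states of the nodes. This is the adaptive adversary of [5]. In the network model of Section 2, we prove the following.

- A randomized algorithm with polylogarithmic overhead computes exact integer sums in about $\tau^{3/2}\sqrt N$ instants, using messages of about $\tau$ bits (Theorem 1).
- In a Gaussian model, for every scheme with $B$-bit messages and every time $i$, some reactive topology with $\tau=O(\log N)$ makes the MSD of every node at least of order $\sqrt N/(iB\ln N)$ times the global MSD (Theorem 2). The scheme may be nonlinear and randomized, with unlimited memory.
- In the same model, a topology that ignores the nodes and has $\tau\le 9$ forces a ratio of order $N^{1/4}/(iB)$, up to logarithmic factors (Theorem 3).

Several ingredients are borrowed. Halving a set of labels by hashing comes from adaptive sampling [12], and integer balancing from quantized consensus [13]. In the lower bound, hiding one input among others resembles privacy amplification by shuffling [14], and rejection sampling is used as in steganography [15]. The passage from mutual information to Fisher information follows [16].

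## 2. THE ESTIMATION PROBLEM

### 2.1. Global Least-Squares Problem

At time $i\ge1$, node $k\in\{1,\dots,N\}$ observes a real row vector $u_{k,i}$ of length $M$ and

$$d_k(i)=u_{k,i}w^o+v_k(i), \tag{1}$$

where the noise has variance $\sigma_{v_k}^2$. Given a forgetting factor $0<\lambda\le1$, it can update, starting from zero,

$$\Phi_{k,i}=\lambda\Phi_{k,i-1}+\frac{u_{k,i}^*u_{k,i}}{\sigma_{v_k}^2},\qquad \theta_{k,i}=\lambda\theta_{k,i-1}+\frac{u_{k,i}^*d_k(i)}{\sigma_{v_k}^2}.$$

The global solution with regularization $\Pi>0$ is

$$w_i=\Big(\lambda^i\Pi+\sum_k\Phi_{k,i}\Big)^{-1}\sum_k\theta_{k,i}. \tag{2}$$

It is determined by $M(M+3)/2$ network-wide sums of scalars.

### 2.2. Network Model

At time $i$, an undirected graph $G_i$ is chosen first. Each node then obtains its measurement and regressor, a fresh private random number, and the list of its neighbors. Three exchanges of messages follow over $G_i$. Each direction of each link carries $B\ge1$ bits in total, divided among the exchanges in a fixed way. A node may send different messages on different links. A *scheme* specifies the messages and estimates of each node as functions of its history.

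Node $l$ *reaches* node $k$ during a time window if a path leads from $l$ to $k$ that, at each instant of the window, either waits or crosses one current link. The flooding time is at most $\tau$ if every node reaches every node during every window of $\tau$ instants. The nodes know $N$, $\tau$ and their own indices.

A *reactive* topology chooses $G_i$, possibly at random, as a function of all measurements, regressors and random numbers drawn before time $i$. It has no other access to $w^o$. An *oblivious* topology is independent of all these quantities. Bounds on the flooding time must hold for every realization.

## 3. THE THINNED DIFFUSION ALGORITHM

In view of (2), it is enough to add integers $y_k\in\{0,\dots,2^b-1\}$. We represent them by labeled *particles* and alternate two steps.

1. In a thinning update, a common random function deletes about half of the labels and doubles the particles of the others. Each node records the change in its particle count.
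2. In a spatial update, the nodes spread the copies of each label, so that the next thinning changes every count only slightly.

Eventually few labels remain, each with a known number of copies, and they can be counted by flooding. The recorded changes form a new summation problem of half the magnitude.

A spatial update consists of *sweeps* of $\tau$ instants. At the start of a sweep, only node 1 is marked. The three exchanges of each instant are used as follows. First, marked nodes identify themselves. Second, every unmarked node with a marked neighbor chooses the lowest-numbered one as its parent and sends it all its particles. Third, each parent sorts its own particles and those just received by label, and deals them cyclically among itself and these children. The children become marked.

Assume $N\ge4\tau$, and let $0<\delta<1$. Set

$$J=\lfloor\tfrac12\log_2(N/\tau)\rfloor,\qquad p=b+\lceil\log_2N\rceil+1,\qquad K=1024\,q\tau J^2,$$

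where $q$ is the least even integer with $2^q\ge NJp/\delta$. Regard the $NK$ possible labels as elements of the smallest binary field that can hold them. The first bit of a uniformly random polynomial of degree below $q$ defines signs $h(x)=\pm1$ that are uniform and $q$-wise independent.

> **Thinned Diffusion Algorithm**
>
> Start with $r_k=2^{-b}y_k$. For each pass $t=0,\dots,p-1$:
>
> 1. Node $k$ creates $\lfloor Kr_k\rfloor$ particles with distinct labels $(k,1),(k,2),\dots$, and sets $e_k=Kr_k-\lfloor Kr_k\rfloor$.
> 2. For $j=1,\dots,J$:
>    - *Thinning update.* Node 1 draws a fresh $h$ and floods it for $\tau$ instants, during which no particle moves. Each node then duplicates its particles with $h=1$, deletes those with $h=-1$, and subtracts the net change in its count from $e_k$.
>    - *Spatial update.* Perform $2^{j+1}\tau$ sweeps.
> 3. Perform $\lceil N/2^J\rceil$ floods of $\tau$ instants. In each flood, every node keeps forwarding the $2K$ smallest unlisted labels it knows, and lists them at the end. Let $n_t$ be the total number listed.
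> 4. Set $r_k\leftarrow 2e_k/K+1/2$.
>
> Output $\Big\lceil 2^b\sum_{t=0}^{p-1}2^{-t}\big(2^Jn_t/K-N/4\big)\Big\rceil$.

To keep message lengths bounded in all cases, a node discards any particles beyond $2K$ and clips $r_k$ to $[0,1]$. We will see that, with probability at least $1-\delta$, neither is needed.

## 4. ANALYSIS

We first show that the algorithm is exact and bound its delay. We then construct topologies on which every scheme is slow. Below, $c$ and $c'$ denote positive absolute constants, and information is measured in nats.

### 4.1. Data model

The algorithm needs no statistical assumptions on the data. For the lower bounds we use the following model, in which all nodes are statistically identical.

**Assumption 1** *The parameter is $w^o\sim\mathcal N(0,I_M)$, the regressor entries are uniform on $\{-1,1\}$, and $v_k(i)\sim\mathcal N(0,1)$. All these variables are independent.*

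Write $\mathrm{MSD}_k(i)=\mathrm E\|w_{k,i}-w^o\|^2$ for the estimate $w_{k,i}$ of node $k$. With $\lambda=1$ and $\Pi=I$, the estimate (2) is the posterior mean. The matrix $\sum_k\Phi_{k,i}$ has diagonal entries $Ni$, and each other entry is a sum of $Ni$ independent signs. Hoeffding's inequality therefore gives, for fixed $M$ and $N\to\infty$,

$$\mathrm{MSD}^{\rm global}(i)=\mathrm E\,\mathrm{Tr}\Big(I+\sum_k\Phi_{k,i}\Big)^{-1}=(1+o(1))\frac{M}{Ni}. \tag{3}$$

### 4.2. Exactness and delay

The stars formed at one instant of a sweep are disjoint. A cyclic deal gives each member of a star the floor or the ceiling of the average number of copies of each label. The same holds for the total number of particles, which we call the load. Hence sweeps increase neither the largest load nor the largest multiplicity of a label at a node.

Suppose that no particle has been discarded so far. We claim that, before every thinning,

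$$\text{each node holds at most }2\tau\text{ copies of each label.} \tag{4}$$

This is clear before the first thinning of a pass. If it holds before thinning $j$, then afterwards a surviving label has multiplicities $\mu_k\le4\tau$ with $\sum_k\mu_k=2^j$. Thus

$$0<\sum_k\mu_k^2\le 2^{j+2}\tau.$$

A deal reduces this sum by at least 2, unless the multiplicities in the star already differ by at most one. In that case it only permutes them. So one of the $2^{j+1}\tau$ sweeps leaves the sum unchanged.

Consider that sweep, and let $\mu$ be the initial multiplicity at node 1. By induction, after $s$ instants every marked node has a multiplicity within $s$ of $\mu$. After $\tau$ instants all nodes are marked. Since $2^j<N$, some node has multiplicity zero, so all multiplicities are at most $2\tau$. This proves (4) for every label, however the graphs are chosen.

Now consider a thinning at a node whose load is at most $2K$, and let $\mu(x)$ be its number of copies of label $x$. The load changes by $Y=\sum_x\mu(x)h(x)$, and $\sum_x\mu(x)^2\le4\tau K$ by (4). The multiplicities are fixed before $h$ is drawn. The $q$th moment of $Y$ is the same as for independent signs, so Khintchine's inequality gives $\mathrm EY^q\le(4q\tau K)^{q/2}$, conditionally on the past. Therefore

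$$\Pr\Big(|Y|>\frac K{8J}\Big)=\Pr\big(|Y|>4\sqrt{q\tau K}\big)\le2^{-q}. \tag{5}$$

Until the event in (5) first occurs, all loads are at most $K+K/8$ and $|e_k|\le1+K/8\le K/4$. Until then, nothing is discarded or clipped. A union bound over the $NJp$ local thinnings shows that, with probability at least $1-\delta$, the event never occurs. Assume this from now on.

At the end of a pass, each surviving label has $2^J$ copies, so at most $2KN/2^J$ labels survive. Every flood gives all nodes the $2K$ smallest unlisted labels, or all of them if fewer remain. Hence $n_t$ counts all survivors.

The number of particles plus $\sum_ke_k$ is constant during a pass. If $r_k^{(t)}$ denotes the input to pass $t$, it follows that

$$\sum_kr_k^{(t)}=\frac{2^Jn_t}{K}-\frac N4+\frac12\sum_kr_k^{(t+1)}.$$

Iterating, $\sum_ky_k$ exceeds the expression inside the output ceiling by $2^{b-p}\sum_kr_k^{(p)}\in[0,1/2]$. The output is therefore exact.

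A pass lasts at most

$$J\tau+2^{J+2}\tau^2+\tau\lceil N/2^J\rceil\le8\tau^{3/2}\sqrt N$$

instants, and a message holds $O(K)$ field elements. We have proved the following.

**Theorem 1** *Let $N\ge4\tau$. On every reactive topology with flooding time at most $\tau$, the thinned diffusion algorithm gives all nodes the exact sum of their $b$-bit integers, with probability at least $1-\delta$, within*

$$\boxed{8\,\tau^{3/2}\sqrt N\,\big(b+\lceil\log_2N\rceil+1\big)}$$

*instants. It uses $B=O(\tau\log^4(Nb/\delta))$ bits per link and instant.*

### 4.3. A masking inequality

Let $D$ denote relative entropy, and put $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. We use the standard inequalities

$$H^2\le D,\qquad H^2(P,Q)\le\|P-Q\|_1\le2H(P,Q).$$

We also use the fact that $D(P\|Q)\le(2+\ln\Lambda)H^2(P,Q)$ whenever $P\le\Lambda Q$ [17].

Let $F$ map the subsets of a finite set $\mathcal W$ to $\{0,1\}^B$, and let $1\le m<|\mathcal W|$. Draw a uniform $m$-element set $C\subset\mathcal W$ and a uniform $x\in\mathcal W\setminus C$. Given these, let $P$ and $Q$ be the laws of $F(S\cup\{x\})$ and $F(S)$, where $S$ is a uniform subset of $C$.

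Condition on $U=C\cup\{x\}$, so that $x$ is uniform in $U$. The membership bits of a uniform subset $S'\subseteq U$ are independent, whence

$$\sum_{x\in U}I\big(F(S');\mathbf 1_{x\in S'}\big)\le B\ln2.$$

With $\bar P=(P+Q)/2$, the term for $x$ equals $\frac12D(P\|\bar P)+\frac12D(Q\|\bar P)$. This is at least $\frac14H^2(P,Q)$, by the triangle inequality for $H$. Therefore

$$\mathrm E\,H^2(P,Q)\le 3B/m. \tag{6}$$

Let $Q'$ be the mixture of $Q$ and the uniform law with weights $1-1/m$ and $1/m$. Then $H^2(Q,Q')\le2/m$, so $\mathrm EH^2(P,Q')\le10B/m$. Since $P\le m2^BQ'$,

$$\mathrm E\,D(P\|Q')\le\frac{10B}{m}\big(2+\ln(m2^B)\big). \tag{7}$$

**Lemma 1** *Every function $F$ with $B$ output bits satisfies (6) and (7).*

### 4.4. A topology that hides the data

Fix a scheme and a time $i$, and let $N\ge4$. Put $n=\lfloor\sqrt N/2\rfloor$ and $R=\lceil i/3\rceil$, and suppose for now that $R\le n$. Form $n$ *groups* of

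$$g=\lfloor(N-2nR-1)/n\rfloor$$

nodes each, so that $n\le g\le4\sqrt N$. In this section, $(x,\ell)$ denotes the $\ell$th original member of group $x$.

The remaining nodes, at most $2nR+n$ in number, form the *pool*. One of them, the hub, never leaves it. For each of $R$ rounds, reserve $2n$ other pool nodes, called *mixers* $f_1,\dots,f_n$ and *reporters* $o_1,\dots,o_n$.

Groups will absorb nodes, and some groups will be dissolved. The others are called *live*. Divide the rounds into epochs of $L=\lceil2\ln N\rceil$ rounds. At the start of an epoch, every live group is declared *waiting*. Set $m=12B$.

A round has three instants, with only the following links.

1. Each live group forms a clique, and so does the pool. Afterwards, draw a uniform ordering of the groups and an independent uniform permutation $\pi$ of $\{1,\dots,n\}$. Let the *decoy list* $C$ consist of the first $m$ waiting groups in the ordering, or all of them if there are fewer.
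2. For each live $x\notin C$, write $\ell=\pi(x)$, and draw a uniform subset $S_x\subseteq C$ and a fair bit $a_x$. Join $f_\ell$ to the nodes $(y,\ell)$ with $y\in S_x$. If $a_x=1$, also join it to $(x,\ell)$.
3. For these $\ell$, join $f_\ell$ to $o_\ell$. The $B$ bits received by $o_\ell$ form the *report*.

For a set $S$ of live groups, let $F_\ell(S)$ be the report that would have resulted from joining $f_\ell$ to exactly the nodes $(y,\ell)$, $y\in S$. This function is determined by the histories after the first instant and by the data and random numbers of the next two instants. A reactive topology can therefore compute it once the round is over.

Let $P_x$ and $Q_x$ be the laws of $F_\ell(S\cup\{x\})$ and $F_\ell(S)$ for uniform $S\subseteq C$, and put $A_x(z)=\min\{P_x(z),Q_x(z)\}$. If the report is $z$, *accept* it with probability

$$\frac{A_x(z)}{P_x(z)}\quad\text{if }a_x=1,\qquad\qquad 1-\frac{A_x(z)}{Q_x(z)}\quad\text{if }a_x=0.$$

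The nodes are then reassigned as follows.

- If the report is accepted, $o_\ell$ stays in the pool. Otherwise group $x$ absorbs it.
- Group $x$ absorbs $f_\ell$ and all nodes $(y,\ell)$ with $y\in C$.
- The groups in $C$ are dissolved, and their other nodes join the pool.

Group $x$ stops waiting if its report is accepted and $a_x=1$. At the end of an epoch, groups that are still waiting are dissolved into the pool. After round $R$, the graph is complete.

The *outcome* for $x$ is its report if that is accepted, and the symbol $\bot$ otherwise. Averaging over $S_x$, $a_x$ and the acceptance draw gives

$$\Pr(\text{outcome}=z)=\tfrac12A_x(z)+\tfrac12\big(Q_x(z)-A_x(z)\big)=\tfrac12Q_x(z). \tag{8}$$

This law does not involve the history of group $x$, although an accepted report may have been computed from a message sent by that group.

*Few groups are dissolved.* Condition on all data and random numbers of the nodes, and on the earlier rounds. The waiting set and the functions $F_\ell$ are then fixed. If at most $m$ groups are waiting, none remains so. Otherwise, take a uniform waiting $x\notin C$. The index $\pi(x)$ is independent of $(C,x)$, so (6) gives $\mathrm EH(P_x,Q_x)\le1/2$. Thus $x$ stops waiting with probability

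$$\tfrac12\,\mathrm E\sum_zA_x(z)\ge\tfrac12\big(1-\mathrm EH(P_x,Q_x)\big)\ge\tfrac14.$$

The expected number of groups still waiting at the end of an epoch is at most $n(3/4)^L\le1$. Hence the expected total number dissolved is at most $(m+1)R$.

*Flooding is fast.* By the end of an epoch, every node has reached a node that is then in the pool. Indeed, pool nodes reach the hub at once. A group that stops waiting reaches its accepted reporter. A decoy group $y$ reaches $(y,\pi(y))$, which joins the pool. Any other group joins the pool itself.

The next pool clique passes this on to the hub and to the new mixers. One round later, every node shares a clique with the hub or with one of those mixers. So $3L+4$ instants suffice from the start of an epoch, and the flooding time is at most

$$6L+3\le12\ln N+9. \tag{9}$$

*An oblivious variant.* Take $L=1$ and $m=\lceil(B+\ln N)\sqrt n\rceil$, always set $a_x=1$, and accept every report. The graphs are then independent of the data and random numbers of the nodes. At most $mR$ groups are dissolved, and the flooding time is at most 9.

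### 4.5. Mean-square performance of arbitrary schemes

We treat both variants together. Until further notice, all laws are conditional on $w^o$.

Let $X_x$ collect the measurements, regressors and random numbers of the original members of group $x$ up to time $3R$. Let $\Xi_x$ consist of $X_x$ and the independent random draws used for $S_x$, $a_x$ and acceptance in all rounds. Here $S_x$ is generated by applying $m$ fair bits to the list $C$. The variables $\Xi_x$ are independent.

Build a *transcript* $\mathcal T$, beginning with all data and random numbers of the original pool. For each round, append in order:

- the random ordering and $\pi$;
- the list $C$, followed by $\Xi_y$ for $y\in C$;
- the outcomes, one at a time;
- at the end of an epoch, the list of groups still waiting, followed by their $\Xi_y$.

Induction over the rounds gives three facts. The transcript so far determines the membership of the pool and of every group. It determines the histories of all pool nodes. Together with $\Xi_x$, it determines the waiting status of $x$ and the histories of all its current members. For the induction step, note that group $x$ keeps or absorbs every node affected by $S_x$ or $a_x$, except an accepted reporter, whose report is in the transcript.

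Fix a node $k$. If it ends in a live group $x$, append $\Xi_x$ as a last entry. Now $w_{k,i}$ is a function of $\mathcal T$. Call a group *revealed* once its $\Xi_x$ has been appended. The final number $\nu$ of revealed groups satisfies

$$\mathrm E\nu\le(m+1)R+1. \tag{10}$$

Given any prefix of $\mathcal T$, the $\Xi_x$ remain independent. Indeed, an entry other than a list is either fresh randomness or a function of the prefix and a single $\Xi_x$. A particular value of a list says that certain groups are waiting and certain others are not. This is a product of conditions on the separate $\Xi_x$.

For each prefix, define

$$\Psi=\sum_{x\text{ unrevealed}}D\big(\text{law of }X_x\text{ given the prefix}\ \big\|\ \text{law of }X_x\big).$$

Initially $\Psi=0$. Fresh randomness does not change it, and revealing a group only removes a nonnegative term. Any other entry $E$ increases it, in expectation, by $\sum_xI(X_x;E\mid\text{prefix})$, with the sum taken over unrevealed groups.

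For a list, conditional independence bounds this sum by the conditional entropy of $E$. A list of $j$ groups can be written with $j+1$ symbols from an alphabet of size $n+1$, and there are at most $2R$ lists. Their total contribution is at most $(\mathrm E\nu+2R)\ln(n+1)$.

For the outcome of $x$, only the term for $x$ can be nonzero. The law $Q_x$ is a function of the prefix. The draws for $x$ in the current round are independent of the prefix, of $X_x$ and of the earlier draws. In the reactive variant, (8) therefore shows that the term is zero. In the oblivious variant, it is at most the conditional mean of $D(P_x\|Q_x')$, and we apply (7) after summing over $x$.

The final value of $\Psi$ thus satisfies

$$\mathrm E\Psi\le(\mathrm E\nu+2R)\ln(n+1)+R\Delta, \tag{11}$$

where $\Delta=0$ in the reactive variant and $\Delta=10nB(2+\ln(m2^B))/m$ in the oblivious one.

We next bound the Fisher information of $\mathcal T$ about a coordinate $w^o_a$. The score of the complete data is

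$$\zeta=\sum_{l=1}^N\sum_{j=1}^{3R}(u_{l,j})_a\,v_l(j)=\zeta_0+\sum_x\zeta_x,$$

split between the original pool and the original groups. The summands are independent, and $\zeta_x\sim\mathcal N(0,V)$ with $V=3Rg$. They are also independent given $\mathcal T$. For two distinct summands, therefore,

$$\mathrm E\big[\mathrm E(\zeta_x|\mathcal T)\,\mathrm E(\zeta_y|\mathcal T)\big]=\mathrm E\,\zeta_x\zeta_y=0.$$

The Fisher information is consequently

$$\mathcal I\triangleq\mathrm E\big[\mathrm E(\zeta|\mathcal T)^2\big]=\mathrm E\zeta_0^2+\sum_x\mathrm E\big[\mathrm E(\zeta_x|\mathcal T)^2\big]. \tag{12}$$

For an unrevealed group, let $D_x$ be its term in $\Psi$. The variational formula for relative entropy gives $s\,\mathrm E(\zeta_x|\mathcal T)\le D_x+s^2V/2$ for all real $s$. Hence $\mathrm E(\zeta_x|\mathcal T)^2\le2VD_x$, and the unrevealed groups contribute at most $2V\,\mathrm E\Psi$ to (12).

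For a revealed group, $\mathrm E(\zeta_x|\mathcal T)=\zeta_x$. These groups may have been selected according to their data, so we use

$$\frac{\zeta_x^2}{V}\le4\ln n+\frac4n\,e^{\zeta_x^2/(4V)},\qquad \mathrm E\,e^{\zeta_x^2/(4V)}=\sqrt2.$$

Their contribution is at most $V(4\ln n\,\mathrm E\nu+6)$. Finally, $\mathrm E\zeta_0^2\le3R(2nR+n)$. Combining these bounds with (10) and (11), we obtain, for every $w^o$,

$$\mathcal I\le c'\,i^2\sqrt N\,(m\ln N+\Delta). \tag{13}$$

If $R>n$, use complete graphs instead, and let $\mathcal T$ contain all data and random numbers up to time $i$. Then $\mathcal I=Ni\le2i^2\sqrt N$, so (13) holds in this case too.

We now average over $w^o$ and apply the van Trees argument [18]. We may assume that the MSD is finite. The topology depends on $w^o$ only through the data, and the logarithmic derivative of the joint density with respect to $w_a^o$ is $\zeta-w_a^o$. Integration by parts gives

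$$\mathrm E\big[(w_{k,i}-w^o)_a\,(\zeta-w^o_a)\big]=1.$$

We may replace $\zeta$ here by $\mathrm E(\zeta\mid\mathcal T,w^o)$, which is uncorrelated with $w^o_a$. The Cauchy–Schwarz inequality yields

$$\mathrm E(w_{k,i}-w^o)_a^2\ge\frac1{1+\mathrm E\,\mathcal I}.$$

In the reactive variant, $m\ln N+\Delta=12B\ln N$. In the oblivious variant, it is $O(N^{1/4}(B+\ln N)\ln N)$. Summing over the $M$ coordinates proves the following two results.

**Theorem 2** *Under Assumption 1, for every $N\ge4$, every scheme with $B$-bit messages and every time $i$, there is a reactive topology with flooding time at most $12\ln N+9$ on which every node satisfies*

$$\boxed{\mathrm{MSD}_k(i)\ \ge\ \frac{M}{Ni}\cdot\frac{c\,\sqrt N}{i\,B\ln N}}$$

**Theorem 3** *Under Assumption 1, for every $N\ge4$, $B$ and $i$, there is a random oblivious topology with flooding time at most 9 on which every scheme with $B$-bit messages satisfies, at every node,*

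$$\boxed{\mathrm{MSD}_k(i)\ \ge\ \frac{M}{Ni}\cdot\frac{c\,N^{1/4}}{i\,(B+\ln N)\ln N}}$$

Both proofs allow any finite number of exchanges per instant, within the total of $B$ bits.

## 5. COMPARISON WITH THE GLOBAL SOLUTION

Let $T^\star$ be the least time $i$ at which some scheme guarantees $\mathrm{MSD}_k(i)\le2M/(Ni)$ for all nodes and all reactive topologies with flooding time at most $\tau$. By (3), this is asymptotically twice the global MSD. Fix $M$, and let $\tau$ and $B$ be bounded by fixed powers of $\ln N$.

If $\tau\ge12\ln N+9$, Theorem 2 gives $T^\star\ge c\sqrt N/(2B\ln N)$.

For the upper bound, take $\lambda=1$, $\Pi=I$ and a time $j\le N$. The entries of $\Phi_{k,j}$ are integers of magnitude at most $N$. Clip the entries of $\theta_{k,j}$ to $[-N^2,N^2]$ and round them to multiples of $N^{-3}$. After a known shift and scaling, all entries are integers of $O(\log N)$ bits.

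Compute their sums one after another by Theorem 1, with $\delta=N^{-5}$. This takes a fixed number $T_0=O(M^2\tau^{3/2}\sqrt N\log N)$ of instants. Each node then evaluates (2) and projects the result onto the ball of radius $N$.

Rounding changes the estimate by at most $\sqrt M N^{-2}$. Failed summations, clipping and the event $\|w^o\|>N$ add $O(N^{-3})$ to the MSD. By (3), the MSD is thus at most $(1+o(1))M/(Nj)$. Choosing $j=2T_0$ meets the target at time $i=3T_0$.

**Corollary 1** *Fix $M$ and adopt Assumption 1. Suppose that $\tau\ge12\ln N+9$ and $B\ge c'\tau\ln^4N$, where $c'$ is a sufficiently large constant, and that both are bounded by fixed powers of $\ln N$. Then, for reactive topologies and large $N$,*

$$\boxed{\Omega\Big(\frac{\sqrt N}{B\log N}\Big)\ \le\ T^\star\ \le\ O\big(M^2\tau^{3/2}\sqrt N\log N\big)}$$

*In particular, $T^\star$ equals $\sqrt N$ up to polylogarithmic factors.*

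On the same networks, unlimited messages reach this accuracy in $O(\tau)$ instants, while flooding the nodes' statistics one at a time takes order $N\tau$.

## 6. CONCLUSIONS

On reactive two-way networks with polylogarithmic flooding time and message length, in the range of Corollary 1, the accuracy of a fusion center costs a delay of $\sqrt N$ up to logarithmic factors. Exact sums can be had at this cost, and settling for a constant multiple of the global MSD does not lower the exponent.

Some questions remain open. For oblivious topologies, our results place the exponent between $1/4$ and $1/2$ but do not determine it. The algorithm is randomized, and we do not know whether a deterministic one can match it. Its constants are large, and the dependence of the bounds on $M$, $\tau$ and $B$ has not been optimized.
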